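\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\begin{frontmatter}
\title{Magnification Law and Equiprobable Coding in Short-Range Winner Relaxing Neural Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Winner relaxing neural gas was proposed as a way to learn information optimal codes without estimating the data density. We prove that it reaches this goal in the plane when the neighborhood range is short. The setting is a periodic domain with a positive $C^1$ density, many neurons, a small constant learning rate, weak added noise, and a cutoff that ignores neurons far from the stimulus. As the range $\lambda$ and the noise tend to zero with $K=\kappa e^{-1/\lambda}$ fixed, the planar magnification exponent is $\frac12+\frac{6K}{5(1+\xi-K)}$. Here $\kappa$ and $\xi$ are the relaxing and diagonal parameters, and $1+\xi-K>0$. For $\xi=0$ and $K=5/17$, almost all receptive fields become regular hexagons of equal probability. In every dimension $d\ge2$, a neighborhood of two ranks gives a power law for all but countably many admissible weight ratios, and every real exponent can be obtained. The results hold in the stationary state, and on time average after polynomially many stimuli from any initial codebook. The proof rests on Sibson's identity, which turns the relaxing term into a drift along the gradient of the data density.
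\end{abstract}
\end{frontmatter}

\section{Introduction}

A vector quantizer transmits the most information when all of its neurons win equally often. Quantizers that minimize the squared error do not have this property, since their weight density follows only the power $d/(d+2)$ of the data density \cite{Zador,GL}. Magnification control tries to correct this exponent by changing the learning rule.

Claussen and Villmann \cite{CV} proposed to do so by adding a winner relaxing term to the neural gas (NG) of \cite{MBS}. Their rule needs no density estimate and no record of firing rates. They supported it by a continuum approximation and by simulations. Three questions remained open. Does the learning process, which has no known potential, settle at a power law? What is the exponent when only a few neighbors take part? Do the individual winning probabilities become equal?

We answer these questions for short neighborhood range, on a periodic domain, with weak added noise and a distance cutoff. Theorem~\ref{thm:main} gives the magnification law in dimension $d\ge2$ for regular parameters, in terms of one constant of optimal point patterns. Proposition~\ref{prop:reg} shows that there are enough regular parameters to reach every exponent. Theorem~\ref{thm:plane} evaluates the constant in the plane and determines the winning probabilities and the entropy.

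\section{The neural gas and its magnification}

Let $d\ge2$, and let $P$ be a positive $C^1$ probability density on $\TT=\RR^d/\mathbb Z^d$. The network has $N$ weight vectors $W=(w_1,\dots,w_N)$. We measure lengths in units of their mean spacing, so they lie on the torus $\TT_L$ of side $L=N^{1/d}$. On $\TT_L$ we write $P(v)$ for $P(v/L)$ and $P'(v)$ for $(\nabla P)(v/L)$. Stimuli have density $P/N$.

For a stimulus $v$, order the weights by distance as $w_{(0)},w_{(1)},\dots$ and put
\[
x_k=v-w_{(k)},\qquad e_k=\tfrac12|x_k|^2 .
\]
Neuron $(0)$ is the winner and neuron $(1)$ the runner-up. The receptive field $\Omega_i$ is the set on which $i$ wins, and $p_i$ is its probability. The NG update is $\Delta w_{(k)}=\epsilon h_kx_k$, with $h_0=1$ and $h_k\ge0$. The usual choice is $h_k=e^{-k/\lambda}$.

We speak of \emph{magnification} $\alpha$ if the measure $\mu_W=N^{-1}\sum_i\delta_{w_i/L}$ approaches the density
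\[
\rho_\alpha=P^\alpha\Big/\int_\TT P^\alpha .
\]
This is a statement about numbers of neurons in large regions. Equality of the $p_i$ requires $\alpha=1$ and, in addition, equal volumes of neighboring cells.

\section{Controlling the magnification at short range}

Conscience learning \cite{DeSieno} changes the determination of the winner by means of stored winning frequencies. Localized learning \cite{BDH} changes the learning rate by means of a density estimate. Winner relaxing avoids both. It goes back to Kohonen \cite{Koh}, was made a control scheme for self-organizing maps in \cite{Cl}, and was carried over to the NG in \cite{CV}. The exponent predicted there, and in the survey \cite{VC}, is
\begin{equation}\label{eq:old}
\frac1{1-\kappa}\,\frac d{d+2}.
\end{equation}
It is stated for small range, with $\kappa$ to be rescaled by the weight of the runner-up.

Rigorous work has mainly concerned the distortion potential: its minimizers \cite{GL,Gruber}, its gradient flow on the line \cite{CGI1} or near a lattice \cite{CGI2,AI}, and the associated ultrafast diffusion equation \cite{IPS}. These results do not apply to a rule without a potential. We use instead the methods developed for interacting diffusions in \cite{GPV,Var,Uch}, adapted to low temperature and to online updates.

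\subsection{The learning process}

Fix a cutoff radius $R$ and put
\[
\tilde x_k=x_k\mathbf 1_{\{|x_k|<R\}},\qquad \tilde e_k=\min(e_k,R^2/2),
\]
so that $\nabla_v\tilde e_k=\tilde x_k$ almost everywhere. Each stimulus causes the update
\begin{equation}\label{eq:rule}
\begin{aligned}
\Delta w_{(k)}&=\epsilon h_k\tilde x_k\qquad(k\ge1),\\
\Delta w_{(0)}&=\epsilon\Big((1+\xi)\tilde x_0-\kappa\sum_{k\ge1}h_k\tilde x_k\Big).
\end{aligned}
\end{equation}
Without the tildes this is the rule of \cite{CV}. Independent stimuli arrive at the times of a Poisson process of rate $N/\epsilon$. Between them, the weights perform independent Brownian motions with generator $T\Delta$. Such noise is familiar from quantizer design by stochastic relaxation \cite{ZVG}.

With positive probability no stimulus arrives in a unit time interval. Hence the process satisfies Doeblin's condition, and it converges from every initial state to a unique stationary law.

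We fix numbers $K\in\RR$, $a>0$ and $q\in[0,a]$, and consider parameters with
\begin{equation}\label{eq:par}
\kappa h_1=K,\qquad 1+\xi-K=a .
\end{equation}
\emph{Short range} means that
\[
\eta=|h_1-q|+(1+|\kappa|)\sum_{k\ge2}h_k
\]
is small. There are two main examples.
\begin{itemize}
\item \emph{Exponential neighborhood:} $h_k=e^{-k/\lambda}$, $\kappa=Ke^{1/\lambda}$ and $q=0$. Then $\eta\to0$ as $\lambda\to0$.
\item \emph{Two ranks:} $h_1=q>0$ and $h_k=0$ for $k\ge2$. Then $\eta=0$.
\end{itemize}
Define the energy density, the gap and the stress by
\[
e=ae_0+qe_1,\qquad g=e_1-e_0,\qquad
S=a\,\tilde x_0\otimes\tilde x_0+q\,\tilde x_1\otimes\tilde x_1 .
\]
The functions $\tilde e$ and $\tilde g$ are formed in the same way from $\tilde e_0,\tilde e_1$.

\subsection{The magnification law}

A \emph{pattern} is a locally finite subset of $\RR^d$ that is periodic under some lattice. The functions above make sense for patterns, and $\av\cdot$ denotes their spatial mean. Let
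\[
c=c(a,q)=\inf\{\av e:\text{ patterns of density }1\}>0 .
\]
We call $(a,q)$ \emph{regular} if $\av g$ has one and the same limit $G$ along all minimizing sequences with bounded covering radius.

\begin{thm}\label{thm:main}
Let $(a,q)$ be regular, $K\in\RR$ and $R\ge R_0$, where $R_0$ depends only on $d,a,q,K$ and $\max P/\min P$. There is a function $\eta_0(T)>0$ with the following property. Consider a sequence of training runs of duration $t$ that satisfy \eqref{eq:par} and
\[
T\to0,\qquad \max(\epsilon,\eta,1/N)\le\eta_0(T).
\]
Assume that either
\begin{itemize}
\item[(I)] the initial points $w_i/L$ are independent with a fixed bounded density, and $t/L^2\to\infty$; or
\item[(II)] the initial weights are arbitrary, and $t/(NL^2)\to\infty$.
\end{itemize}
Let $W$ be the state at a time drawn uniformly from $[0,t]$. Then $\mu_W\to\rho_\alpha$ weakly, in probability, where
\begin{equation}\label{eq:alpha}
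\alpha=\frac d{d+2}\Big(1+\frac{dKG}{2c}\Big).
\end{equation}
The same holds if $W$ is drawn from the stationary law.
\end{thm}

The last assertion is case (II) started in the stationary law. The thresholds for the noise, the learning rate and the range do not depend on $N$. For a given accuracy, the number of stimuli needed is therefore of order $N^{1+2/d}/\epsilon$ in case (I) and $N^{2+2/d}/\epsilon$ in case (II).

The proof occupies Sections~\ref{sec:shift}--\ref{sec:stat}. Constants $C$ may depend on $d,P,a,q,K,R$ and on the density in (I). Constants $C_T$ may also depend on $T$. We put
\[
\ell=\lfloor T^{-1/(2d)}\rfloor,\qquad
\gamma=\frac d{d+2}\Big(1-\frac{KG}c\Big),
\]
so that $\alpha=d(1-\gamma)/2$. We take $T$ small, and $\eta_0(T)$ so small that $\epsilon,\eta\le1/\ell$ and $L\ge\ell^2$.

\subsection{The averaged learning shift}\label{sec:shift}

The mean velocity of neuron $i$ is $F_i=\epsilon^{-1}\int P\,\Delta w_i\,dv$. Let $E(W)=\int P\tilde e\,dv$.

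\begin{lem}\label{lem:shift}
If the weights are distinct, then
\[
F_i=-\nabla_iE+\frac KL\int_{\Omega_i}\tilde g\,P'\,dv+O(\eta).
\]
In particular $|F_i+\nabla_iE|\le C(L^{-1}+\eta)$, and $|\nabla_iE|\le C$.
\end{lem}

\begin{pf}
By \eqref{eq:par} the update of the winner is
\begin{equation}\label{eq:split}
\Delta w_{(0)}/\epsilon=a\tilde x_0-K\nabla_v\tilde g-\kappa\sum_{k\ge2}h_k\tilde x_k .
\end{equation}
The term $a\tilde x_0$, together with the part $q\tilde x_1$ of the runner-up's update, gives $-\nabla_iE$. The gap $\tilde g$ is Lipschitz and vanishes on $\partial\Omega_i$. Hence
\begin{equation}\label{eq:sibson}
-\int_{\Omega_i}P\,\nabla\tilde g\,dv=\frac1L\int_{\Omega_i}\tilde g\,P'\,dv .
\end{equation}
The remaining coefficients have total size at most $\eta$. All integrands vanish outside the ball of radius $R$ about $w_i$. \qed
\end{pf}

For constant $P$ and no cutoff, \eqref{eq:sibson} is Sibson's identity \cite{Sibson}: the mean position of the runner-up over $\Omega_i$ is $w_i$. For general $P$ it shows that the rule differs from a gradient flow only by a drift of size $1/L$, apart from $O(\eta)$. This drift does not disturb the local arrangement. Over times of order $L^2$, however, it moves neurons across the whole domain.

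\subsection{Nearly optimal patterns}

Let $\varphi(\rho)$ be the infimum of $\av{\tilde e}$ over patterns of density at most $\rho$. Shrinking a pattern does not increase $\av{\tilde e}$, so density exactly $\rho$ gives the same infimum. A pattern of density $\rho$ is \emph{$\vartheta$-optimal} if $\av{\tilde e}\le\varphi(\rho)+\vartheta$, where $0<\vartheta\le1$. We often use that adding points never increases $\tilde e$.

\begin{lem}\label{lem:pat}
\emph{(a)} The function $\varphi$ is convex. A cube of side $\ell$ contains a set of at most $\rho\ell^d$ points for which the mean of $\tilde e$ over the cube is at most $\varphi(\rho)+C\ell^{-1/2}$.

\emph{(b)} The function $\varphi$ is differentiable on $(0,\infty)$. The tension $\Pi=\varphi-\rho\varphi'$, with $\Pi(0)=\varphi(0)$, is continuous and nonincreasing. Every $\vartheta$-optimal pattern satisfies
\[
|\av{\tilde eI+S}-\Pi(\rho)I|\le C\sqrt\vartheta .
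\]

\emph{(c)} There is $\rho_R=C(d,a,q)R^{-d}$ such that, for $\rho\ge\rho_R$,
\[
\varphi(\rho)=c\rho^{-2/d},\qquad \Pi(\rho)=(1+2/d)\,c\rho^{-2/d}.
\]

\emph{(d)} Let $\rho$ range over a compact subset of $[\rho_R,\infty)$. By adding points of density $O(\vartheta)$, a $\vartheta$-optimal pattern can be completed to one with covering radius at most $R/3$ and $\av e\le c\rho^{-2/d}+\vartheta$. If $(a,q)$ is regular, the original pattern satisfies $\av{\tilde e-K\tilde g}=\gamma\Pi(\rho)+o(1)$, uniformly as $\vartheta\to0$.
\end{lem}

\begin{pf}
(a) Choose one of two patterns at random, with expected density at most $\rho$ and expected energy $\av{\tilde e}$ equal to $\bar e$. Cut out a cube of side $s$ at a uniformly random position and discard the outside points. This changes $\tilde e$ only within distance $R$ of the boundary. The expected density and energy of the piece are thus at most $\rho$ and $\bar e+C/s$.

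By Carath\'eodory's theorem, this pair of expectations is a convex combination of the values of three pieces. Tile a cube of side $\ell=js$ with these pieces in the corresponding proportions, rounded down, leaving at most three subcubes empty. The density is at most $\rho$ and the energy is at most $\bar e+C/s+Cj^{-d}$. The choice $j=\lceil\sqrt\ell\,\rceil$ gives the second claim. Periodic repetition and $\ell\to\infty$ give convexity.

(b) We deform the pattern linearly, as is done for lattices in \cite{ZF}. Let $A$ be symmetric with $|A|\le1$, and apply $\exp(sA)$ with $|s|\le1$. Since $a\ge q$, keeping the old winner and runner-up can only overestimate the new energy. Also $\min(|x|^2,R^2)$ is concave in $|x|^2$. Therefore
\[
\varphi\big(\rho\exp(-s\operatorname{tr}A)\big)\le\varphi(\rho)+\vartheta+s\,A:\av S+Cs^2 .
\]
Let $\varphi'$ be any subgradient at $\rho>0$. It satisfies $0\le-\rho\varphi'\le\varphi(0)-\varphi(\rho)$, so convexity gives
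\[
s\,A:(\av S+\rho\varphi'I)\ge-\vartheta-Cs^2 .
\]
Taking $s=\pm\sqrt\vartheta$ yields $\av S=-\rho\varphi'I+O(\sqrt\vartheta)$. This proves the estimate. It also shows that the subgradient is unique, because $\vartheta$ can be arbitrarily small. Monotonicity and continuity of $\Pi$ follow from convexity. At $0$ one also uses $\varphi(\rho)\ge\varphi(0)-C\rho$.

(c), (d) Put $b=(2/d)c\rho^{-1-2/d}$, so that $r\mapsto cr^{-2/d}+br$ is minimal at $r=\rho$. Suppose a location is farther than $R/3$ from the pattern. Inserting a point there lowers $\int\tilde e$ by at least $c_0R^{d+2}$, where $c_0=c_0(d,a)>0$. This gain already occurs on the ball of radius $R/12$ about the new point. Define $\rho_R$ by the condition that $2b\le c_0R^{d+2}$ for $\rho\ge\rho_R$.

Start from a pattern of density $\rho_1\le\rho$. Insert such points periodically, with a period larger than $R$, until no such location is left. Let $\rho_2$ be the new density. The covering radius is now at most $R/3$, so every open ball of radius $R$ contains two points. Thus $\tilde e=e$ and $\tilde g=g$ for the new pattern, and
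\[
\av{\tilde e}_{\rm old}\ge\av e_{\rm new}+2b(\rho_2-\rho_1),\qquad
\av e_{\rm new}\ge c\rho_2^{-2/d}\ge c\rho^{-2/d}-b(\rho_2-\rho).
\]
Together these give $\av{\tilde e}_{\rm old}\ge c\rho^{-2/d}+b(\rho_2-\rho_1)$. Since $\varphi(\rho)\le c\rho^{-2/d}$ by scaling, (c) follows.

For a $\vartheta$-optimal pattern we obtain $\rho_2-\rho\le\vartheta/b$ and $\av e_{\rm new}\le c\rho^{-2/d}+\vartheta$. Regularity then gives $\av g_{\rm new}=G\rho^{-2/d}+o(1)$. The insertions change $\tilde g$ only within distance $R$ of the new points. Finally $(c-KG)\rho^{-2/d}=\gamma\Pi(\rho)$. \qed
\end{pf}

\subsection{Local optimality during learning}

Let $\chi$ be the indicator of the centered cube of side $\ell$, divided by $\ell^d$. The local weight density is $\rho_\ell=\chi*\sum_i\delta_{w_i}$. Call the cube centered at $z$ \emph{good} if
\begin{equation}\label{eq:good}
(\chi*\tilde e)(z)\le\varphi(\rho_\ell(z))+2C_1\ell^{-1/2},
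\end{equation}
with $C_1$ chosen below, and \emph{bad} otherwise. Repeating the weights of a cube periodically changes the means of $\tilde e,\tilde g,S$ by $O(1/\ell)$. A good cube therefore defines a $C\ell^{-1/2}$-optimal pattern.

\begin{lem}\label{lem:loc}
For small $T$ one can choose $\eta_0(T)$ so that the following holds for every initial state and every $t\ge L^2$. The expected fraction of $(z,s)\in\TT_L\times[0,t]$ whose cube is bad is at most $T^2$.
\end{lem}

\begin{pf}
This is a one-block estimate in the sense of \cite{GPV}. Let $Q$ be the probability measure with density proportional to $\exp(-E/T)$. It is reversible for the diffusion with drift $-\nabla E$ and Dirichlet form $T\int|\nabla f|^2dQ$.

We use the Feynman--Kac bound and the entropy inequality in the following standard form (cf.\ \cite[Appendix 1]{KL}). Suppose $V\ge0$ is bounded and, for all $f\in H^1$,
\begin{equation}\label{eq:form}
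\int Vf^2dQ\le A_1\int f^2dQ+A_2\int|\nabla f|^2dQ .
\end{equation}
For the stationary diffusion, $\exp\big((T/A_2)\int_1^tV\big)$ then has expectation at most $\exp(tTA_1/A_2)$. Consequently a process $Z$ whose law on $[1,t]$ has relative entropy $\mathcal H$ with respect to that diffusion satisfies
\begin{equation}\label{eq:fk}
\EE\int_1^tV(Z_s)\,ds\le A_1t+A_2\mathcal H/T .
\end{equation}

\emph{Step 1: bad cubes under $Q$.} Let $V$ be the volume of the set of $z$ at which \eqref{eq:good} fails with $C_1$ in place of $2C_1$. Fix $z$. Condition on the labels of the $n$ weights in the cube and on the positions of all other weights. As a function of the inner positions,
\[
E=\text{const}+P(z)\ell^d(\chi*\tilde e)(z)+O(\ell^{d-1}).
\]

Divide the cube into $\ell^{2d}$ cells of side $1/\ell$. Take the set from Lemma~\ref{lem:pat}(a) and keep at most two of its points in each cell. Suppose that the first inner weights fall into the cells of the retained points, one weight for each point. Then $\chi*\tilde e\le\varphi(n/\ell^d)+C\ell^{-1/2}$. Under the uniform law this event has probability at least $\exp(-4d\ell^{2d}\ln\ell)$. For large $C_1$ and small $T$, the conditional $Q$-probability of failure is therefore at most
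\[
\exp\big(4d\ell^{2d}\ln\ell-\ell^{d-1/2}/T\big)\le\exp(-1/T).
\]

The conditional energy oscillates by at most $C\ell^d$, whatever $n$ is. The Poincar\'e constant of a product of cubes does not depend on $n$ either. So the conditional law has Poincar\'e constant at most $C_T$. Write $f^2\le2\bar f^2+2(f-\bar f)^2$, with $\bar f$ the conditional mean, and integrate over $z$. This gives \eqref{eq:form} for $V$ with
\begin{equation}\label{eq:V}
A_1=2N\exp(-1/T),\qquad A_2=C_T .
\end{equation}

\emph{Step 2: near ties.} Put $\delta=\epsilon^{1/3}$. Let $V'$ be the volume of the set of $v$ with the following property. For some $i$, the distance $|v-w_i|$ is at most $R+1$, and it is within $2\delta$ either of $R$ or of one of the two smallest distances from $v$ to the other weights.

Given $v$ and the other weights, this confines $w_i$ to a subset of the ball $|w_i-v|\le R+1$ of volume at most $C\delta$. By H\"older's inequality and the embedding $H^1\subset L^{2d/(d-1)}$, the integral of $f^2$ over this subset is at most $C\delta^{1/d}$ times the integral of $f^2+|\nabla_if|^2$ over the ball. The conditional $Q$-density of $w_i$ varies by a factor of at most $C_T$. Integrating over $v$ and summing over $i$ gives \eqref{eq:form} for $V'$ with
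\begin{equation}\label{eq:V'}
A_1=C_T\delta^{1/d}N,\qquad A_2=C_T\delta^{1/d}.
\end{equation}

\emph{Step 3: removing the jumps.} Write $dW=F(W)ds+d\mathcal M+\sqrt{2T}\,d\mathcal B$, with $\mathcal M$ the compensated jump martingale and $\mathcal B$ a Brownian motion. Put
\[
M_s=\int_0^s\exp(s'-s)\,d\mathcal M_{s'},\qquad Z=W-M .
\]
Jumps have size $O(\epsilon)$ and rate $N/\epsilon$. Hence $\EE|M_s|^2\le C\epsilon N$. Moreover
\[
dZ=(F(W)+M)\,ds+\sqrt{2T}\,d\mathcal B .
\]
Call $i$ \emph{displaced} if $|M_i|>\delta$. The expected number of displaced neurons is at most $C\delta N$.

Suppose that $v$ is not counted in $V'(Z)$ and is farther than $R+1$ from both positions of every displaced neuron. Then the winner and runner-up within the cutoff are the same for $W$ and $Z$. Since each $\nabla_iE$ is bounded, it follows that
\[
\EE|\nabla E(W)-\nabla E(Z)|^2\le C\big(\delta N+\EE V'(Z)\big).
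\]

Comparison with free Brownian motion on $[0,1]$ shows that the law of $Z_1$ has relative entropy at most $C_TN\ln N$ with respect to $Q$. Girsanov's formula and Lemma~\ref{lem:shift} now give
\begin{align*}
\mathcal H&\le C_TN\ln N+\frac1{4T}\,\EE\int_1^t|F(W)+M+\nabla E(Z)|^2ds\\
&\le C_T\Big(N\ln N+Nt(\delta+\eta^2+L^{-2})+\EE\int_1^tV'(Z)\,ds\Big)<\infty .
\end{align*}
By \eqref{eq:fk} and \eqref{eq:V'}, the last expectation is at most $C_T\delta^{1/d}(Nt+\mathcal H)$. Since $t\ge L^2$, we conclude that $\mathcal H/(Nt)\to0$ as $\epsilon,\eta,1/N\to0$ at fixed $T$. By \eqref{eq:fk} and \eqref{eq:V}, the time average of $\EE V(Z)/N$ is then at most $2\exp(-1/T)+o(1)$.

It remains to return to $W$. Outside a set of centers $z$ of expected volume $C_T\delta N$, the cube contains the same neurons for $W$ and $Z$, and no displaced neuron comes within distance $R$ of it. For these centers the two values of $\chi*\tilde e$ differ by $O(\delta)$. This is less than $C_1\ell^{-1/2}$ for small $\epsilon$. \qed
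\end{pf}

\subsection{The balance equation}

Let $\mathcal L$ be the generator of the learning process, and put $u_\ell=P\,\Pi(\rho_\ell)$. We write $\overline\EE$ for expectation combined with the time average over $[0,t]$.

\begin{lem}\label{lem:bal}
There are a matrix field $\Xi$ and a vector field $B_\ell$, determined by $W$ and bounded by $C$, with the following properties. If $\psi\in H^2(\TT_L)$ and $\chi*\psi\in C^2$, then
\begin{equation}\label{eq:bal}
\mathcal L\int\psi\rho_\ell=-\int(u_\ell I+\Xi):\nabla^2\psi-\frac1L\int B_\ell\cdot\nabla\psi+T\int\rho_\ell\Delta\psi .
\end{equation}
Moreover $|\Xi|\le C\ell^{-1/4}$ at centers of good cubes, and $B_\ell=P'\,\chi*(\tilde e-K\tilde g)+o(1)$ uniformly as $T\to0$.
\end{lem}

\begin{pf}
With $\Psi=\chi*\psi$ we have $\int\psi\rho_\ell=\sum_i\Psi(w_i)$. The Brownian motions give the last term of \eqref{eq:bal}. Expand the jumps by Taylor's formula with integral remainder.

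By \eqref{eq:sibson}, the gap term in \eqref{eq:split} contributes
\[
\frac KL\int\tilde g\,P'\cdot\nabla\Psi(w_{(0)})\,dv .
\]
Every other first order term is a multiple of $\int P\tilde x_k\cdot\nabla\Psi(w_{(j)})\,dv$ with $j=k$ or $j=0$. Expanding $\nabla\Psi$ about $v$ and integrating by parts shows that this integral equals
\[
-\int\tilde e_k\Big(P\Delta\Psi+\frac1LP'\cdot\nabla\Psi\Big)dv
-\int_0^1\!\!\int P\,(\tilde x_k\otimes\tilde x_j):\nabla^2\Psi(v-s\tilde x_j)\,dv\,ds .
\]
The terms with $j=k=0$ and $j=k=1$, taken with coefficients $a$ and $q$, produce $\tilde e$ and $S$. The remaining coefficients sum to at most $\eta$ in absolute value. The Taylor remainder has coefficients of total size $O(\epsilon)$ and involves $\nabla^2\Psi$ at points within distance $C$ of $v$.

For a bounded field $A$ and shifts $|y(v)|\le C$,
\[
\int A(v):\nabla^2\Psi(v+y(v))\,dv=\int\nabla^2\psi(z):\Big[\int A(v)\chi(v+y(v)-z)\,dv\Big]dz .
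\]
The bracket equals $\chi*A+O(\|A\|_\infty/\ell)$. The same holds for first derivatives. This proves \eqref{eq:bal} with the stated $B_\ell$ and with
\[
u_\ell I+\Xi=P\,\chi*(\tilde eI+S)+O(1/\ell).
\]
Now apply Lemma~\ref{lem:pat}(b). \qed
\end{pf}

Equation \eqref{eq:bal} is nonlinear in $\rho_\ell$, so we must control fine oscillations and dense clumps. We use a quadratic functional, in the spirit of \cite{Var,Uch}. For $0<\delta\le1$ let $Y_\delta=(1-\delta^2L^2\Delta)^{-1}$ on $\TT_L$. This is convolution with a probability density of width $\delta L$.

\begin{lem}\label{lem:osc}
Along the sequence in Theorem~\ref{thm:main}, for every fixed $\delta$,
\[
\limsup\frac1N\,\overline\EE\int u_\ell\,(Y_\delta\rho_\ell-\rho_\ell)\le C\delta .
\]
\end{lem}

\begin{pf}
Put
\[
\psi=\delta^2L^2Y_\delta\rho_\ell,\qquad D=-\Delta\psi=\rho_\ell-Y_\delta\rho_\ell,\qquad
\Phi=\tfrac12\int\psi\rho_\ell\ge0 .
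\]
Fourier expansion shows that $\Phi$ is a $C^2$ function of $W$, that $\chi*\psi\in C^2$, and that $\int\rho_\ell D\ge\int D^2$. We also have $\|D\|_1\le2N$ and $\|\nabla\psi\|_1\le C\delta LN$.

The functional $2\Phi$ is the square of a Hilbert norm of $\rho_\ell$. Moving one weight by $y$ changes $\rho_\ell$ by at most $|y|\,\|\chi\|_2\le|y|$ in this norm. Hence $\mathcal L\Phi$ is given by \eqref{eq:bal} with $\psi$ held fixed, up to $O((T+\epsilon)N)$. It follows that
\[
\mathcal L\Phi\le\int u_\ell D+\int\Lambda D-T\int D^2+C(\delta+T+\epsilon)N ,
\]
where $\Lambda=-\sum_{j,k}\partial_j\partial_k(-\Delta)^{-1}\Xi_{jk}$.

Take $n=16d$. The Calder\'on--Zygmund inequality gives $\|\Lambda\|_n\le C\|\Xi\|_n$ with $C$ independent of $L$. By Lemmas~\ref{lem:loc} and \ref{lem:bal},
\[
\overline\EE\int|\Lambda|^n\le CN(\ell^{-4d}+T^2)\le CNT^2 .
\]
Distinguishing $|\Lambda|\le\delta$ from $|\Lambda|>\delta$ gives
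\[
|\Lambda D|\le\delta|D|+TD^2+\delta^{2-n}|\Lambda|^n/T .
\]
Since $\overline\EE\,\mathcal L\Phi\ge-\EE\Phi(0)/t$, we obtain
\[
-\frac1N\,\overline\EE\int u_\ell D\le\frac{\EE\Phi(0)}{Nt}+C(\delta+\epsilon+\delta^{2-n}T).
\]
Finally $\Phi\le L^2\int\rho_\ell^2$. So $\EE\Phi(0)$ is at most $CNL^2$ in case (I) and at most $N^2L^2$ in case (II). \qed
\end{pf}

\subsection{The stationary solution}\label{sec:stat}

We now prove Theorem~\ref{thm:main} in the stronger form
\begin{equation}\label{eq:strong}
\frac1N\,\overline\EE\int|\rho_\ell(z)-\rho_\alpha(z/L)|\,dz\to0 .
\end{equation}

\emph{Step 1: the limit equation.} Move the time origin to a uniform point of $[0,t]$, and extend the process as a constant before its start. Use the variables $x=z/L$ and $\tau=s/L^2$. Consider three random objects: the path of probability measures $\rho_\ell\,dx$, the Young measure of $\rho_\ell$ with values in $[0,\infty]$, and the field $B_\ell$.

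The last two range over weakly compact sets. The first is tight in Skorokhod space. Indeed, by \eqref{eq:bal}, its integral against a smooth function has bounded drift, and the martingale part has variance $O(1/N)$ on bounded intervals. So every subsequence has a further subsequence that converges in law to some $(\mu_\tau,\nu_{x,\tau},B)$. The limit is stationary in $\tau$ because $t/L^2\to\infty$. From now on, $\EE$ includes the average over $0\le\tau\le1$.

Put $\rho=\int r\,\nu(dr)$ and $u=P\int\Pi\,d\nu$. By Fatou's lemma, $\mu=\rho\,dx+\sigma$ with $\sigma\ge0$. In particular $\rho$ is finite almost everywhere. Since $\Xi\to0$ in the mean, \eqref{eq:bal} becomes
\begin{equation}\label{eq:pde}
\partial_\tau\mu=-\Delta u+\operatorname{div}B
\end{equation}
in the sense of distributions.

The operator $Y_\delta$ maps weakly convergent measures to $L^1$-convergent functions, and $r\Pi(r)$ grows sublinearly. Lemma~\ref{lem:osc} therefore passes to the limit as
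\[
\EE\int Y_\delta u\,d\mu-\EE\int P\int r\Pi(r)\,\nu(dr)\,dx\le C\delta .
\]
Letting $\delta\to0$ gives
\[
\frac12\,\EE\int P\iint(r-r')\big(\Pi(r')-\Pi(r)\big)\,\nu(dr)\nu(dr')\,dx
+\limsup_{\delta\to0}\EE\int Y_\delta u\,d\sigma\le0 .
\]
Both terms are nonnegative, so both vanish. Thus $\Pi$ is $\nu$-almost surely constant. Its level sets are intervals, and hence
\begin{equation}\label{eq:compl}
u=P\,\Pi(\rho),\qquad \lim_{\delta\to0}\EE\int Y_\delta u\,d\sigma=0 .
\end{equation}

Where $\rho>\rho_R$, strict monotonicity of $\Pi$ makes $\nu$ the point mass at $\rho$. Let $j$ be continuous with values in $[0,1]$ and compact support in $(\rho_R,\infty)$. By Lemma~\ref{lem:pat}(d), on good cubes
\[
|B_\ell-\gamma\Pi(\rho_\ell)P'|\le C(1-j(\rho_\ell))+o(1).
\]
Passing to the limit for a countable family of such $j$ gives
\begin{equation}\label{eq:B}
B=\gamma\,\Pi(\rho)\nabla P\qquad\text{where }\rho>\rho_R .
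\end{equation}

\emph{Step 2: a dissipation inequality.} We adapt the convexity argument of Alt and Luckhaus \cite{AL}. For $s>0$ define the average over the past
\[
(J_sf)(\tau)=\frac1s\int_0^\infty\exp(-\tau'/s)f(\tau-\tau')\,d\tau' ,
\]
so that $\partial_\tau J_s\mu=(\mu-J_s\mu)/s$. Let $\zeta=\beta(x,\rho)$, where $\beta$ is continuous, nonincreasing in $\rho$, and satisfies $0\le\beta\le C\Pi$. We claim that
\begin{equation}\label{eq:mono}
\limsup_{\delta\to0}\EE\int Y_\delta\zeta\,d(\mu-J_s\mu)\le0 .
\end{equation}
The contribution of $\sigma$ tends to zero by \eqref{eq:compl}, and that of $-J_s\sigma$ is nonpositive. The rest tends to $\EE\int\zeta(\rho-J_s\rho)$. The primitive $\hat\beta(x,r)=\int_0^r\beta(x,r')\,dr'$ is concave in $r$, so
\[
\zeta(\tau)\big(\rho(\tau)-\rho(\tau-\tau')\big)\le\hat\beta(x,\rho(\tau))-\hat\beta(x,\rho(\tau-\tau')).
\]
The right side is integrable and has mean zero by stationarity. This proves \eqref{eq:mono}.

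For stationary random fields write $(f,f')=\EE\int f\cdot f'\,dx$, with norm $\|\cdot\|$. Apply $J_s$ to \eqref{eq:pde} and test with $Y_\delta\zeta$, which is $C^1$ in $x$ and has bounded Laplacian. Then \eqref{eq:mono} reads
\begin{equation}\label{eq:diss}
\limsup_{\delta\to0}\big[(J_su,-\Delta Y_\delta\zeta)-(J_sB,\nabla Y_\delta\zeta)\big]\le0 .
\end{equation}

\emph{Step 3: a gradient bound.} Time shifts are unitary for this scalar product, and $J_s$ multiplies the frequency $\omega$ by $(1+is\omega)^{-1}$. Hence $J_s+J_s^*=2J_sJ_s^*$. Take $\zeta=u$ and put $U=Y_\delta^{1/2}J_s^*u$. The bracket in \eqref{eq:diss} is at least $\|\nabla U\|^2-\|B\|\,\|\nabla U\|$. So $\limsup_{\delta\to0}\|\nabla U\|\le\|B\|$. Letting $\delta\to0$ and then $s\to0$ gives $\|\nabla u\|\le\|B\|$.

\emph{Step 4: identification.} Put
\[
y=P^{-\gamma}u=P^{1-\gamma}\Pi(\rho),\qquad y_R=\Pi(\rho_R)\min P^{1-\gamma},\qquad\zeta=\min(y,y_R).
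\]
By Step 3, $\|\nabla\zeta\|<\infty$. We may thus let $\delta\to0$ and $s\to0$ in \eqref{eq:diss}, which gives
\[
(\nabla u-B,\nabla\zeta)\le0 .
\]
Where $y\ge y_R$ we have $\nabla\zeta=0$. Where $y<y_R$ we have $\rho>\rho_R$, and \eqref{eq:B} gives $\nabla u-B=P^\gamma\nabla\zeta$. Therefore $\EE\int P^\gamma|\nabla\zeta|^2\le0$, and at almost every time $\zeta$ is constant in space.

This constant is positive, because $\rho$ is finite. So $u$ is bounded below by a positive number at almost every time, and \eqref{eq:compl} forces $\sigma=0$. Hence $\int\rho=1$.

Choose $R_0$ so that $\Pi(\rho_R)\min P^{1-\gamma}>\Pi(1)\max P^{1-\gamma}$ for $R\ge R_0$. This is possible by Lemma~\ref{lem:pat}(c). Then $\zeta\equiv y_R$ would imply $\rho<1$ almost everywhere, which contradicts $\int\rho=1$. Thus $y$ is a constant smaller than $y_R$. By Lemma~\ref{lem:pat}(c), $P^{1-\gamma}\rho^{-2/d}$ is constant. This means $\rho=\rho_\alpha$, and $\min\rho_\alpha>\rho_R$.

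So $\nu$ is the point mass at $\rho_\alpha$ for every subsequential limit, and $\rho_\ell\to\rho_\alpha$ in measure. Both have the same total mass, and \eqref{eq:strong} follows. Since $\ell/L\to0$, this proves Theorem~\ref{thm:main}. \qed

\subsection{Discussion of the result and range of control}

\begin{prop}\label{prop:reg}
In every dimension $d\ge2$, the pair $(a,q)$ is regular for all but countably many ratios $q/a\in(0,1]$. If such a ratio is small enough, then $G>0$. Consequently, in the setting of Theorem~\ref{thm:main}, the two-rank rule attains every real exponent $\alpha$, with $q,\kappa,\xi$ independent of $P$.
\end{prop}

\begin{pf}
The function $c(a,q)=a\,c(1,q/a)$ is concave in $q$. So it is differentiable in $q$ for all but countably many ratios. Every pattern of density one satisfies $\av e+s\av{e_1}\ge c(a,q+s)$. Use this with small $s$ of both signs. At a point of differentiability it gives $\av{e_1}\to\partial_qc$ along every minimizing sequence. This also determines the limit of $\av{e_0}$, and so proves regularity.

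Let $c_\circ$ be the integral of $|x|^2/2$ over the centered ball of volume one. The sets on which a given point is winner or runner-up have mean volume $2$. Comparison with balls and Jensen's inequality give $\av{e_0+e_1}\ge2^{1+2/d}c_\circ$. Hence $G=0$ would imply $c(1,q/a)\ge2^{2/d}c_\circ$.

On the other hand, $c(1,q/a)\to c(1,0)$ as $q/a\to0$. Zador's random coding bound \cite{Zador} states that $c(1,0)\le\Gamma(2+2/d)\,c_\circ$. For $d\ge3$, strict log-convexity of $\Gamma$ gives $\Gamma(2+2/d)<2^{2/d}$. For $d=2$ the hexagonal lattice gives $c(1,0)<2c_\circ$. So $G>0$ for small ratios.

Fix such a pair $(a,q)$. Every $K$ is realized by $\kappa=K/q$ and $\xi=a+K-1$, and \eqref{eq:alpha} is a nonconstant affine function of $K$. \qed
\end{pf}

Formula \eqref{eq:alpha} also explains the prediction \eqref{eq:old}. For a Poisson point set, $\av g/\av{e_0}=2/d$. If one formally inserts this ratio in \eqref{eq:alpha}, with $q=0$ and $\xi=0$, one obtains exactly \eqref{eq:old} with $\kappa$ replaced by $K$. The prediction thus corresponds to a codebook without local order. At weak noise the codebook is locally optimal, and the ratio of optimal patterns must be used.

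\section{Entropy of planar maps}

For $d=2$ and $q=0$ the optimal patterns are known. The next lemma is a version of the stability of the honeycomb due to Gruber \cite{Gruber}; see also \cite{BPT}. We include a short proof that gives the gap as well.

\begin{lem}\label{lem:hex}
Let $d=2$ and $q=0$. Along a minimizing sequence with bounded covering radius, all but a vanishing fraction of the cells approach regular hexagons of area one, centered at their points. The pair $(a,0)$ is regular, and $G/c=12/(5a)$.
\end{lem}

\begin{pf}
We use Fejes T\'oth's polygon inequality \cite{FT}. The second moment $\mathcal I$ of a convex $k$-gon of area $A$ about any point satisfies
\[
\mathcal I\ge m_kA^2,\qquad m_k=\frac1{2k}\Big(\cot\frac\pi k+\frac13\tan\frac\pi k\Big).
\]
Equality holds only for a regular $k$-gon centered at that point.

For $k=3,4,5,6$ the values of $1/m_k$ are $5.196\ldots$, $6$, $6.178\ldots$ and $6.2353\ldots$. For all $k$ we have $1/m_k<2\pi$. Hence
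\[
\frac1{m_k}\le\frac1{m_6}+\frac{k-6}{20}-0.002\cdot\mathbf 1_{\{k\ne6\}} .
\]
Now write
\[
\mathcal I=(\mathcal I-m_kA^2)+m_k(A-m_6/m_k)^2+2m_6A-m_6^2/m_k
\]
and average over the cells. The mean area is one. The mean of $k$ is at most six, by Euler's formula. So the mean of $\mathcal I$ exceeds $m_6$ by at least the mean of
\[
(\mathcal I-m_kA^2)+m_k(A-m_6/m_k)^2+0.002\,m_6^2\,\mathbf 1_{\{k\ne6\}} .
\]
The hexagonal lattice attains $m_6$, so these nonnegative terms tend to zero in the mean. The cells have bounded diameter. By compactness and the equality case, almost all of them are hexagons close to a centered regular hexagon of area one.

On a cell, the runner-up is almost everywhere a Voronoi neighbor. The neighbors are the mirror images of the cell's point in its sides. Since $g$ is bounded, $\av g$ therefore tends to its value for the hexagonal lattice.

At lattice spacing one, $\av{e_0}=5/72$. On the triangle of the cell of $0$ that faces the neighbor $w$, we have $g=\frac12-v\cdot w$. The centroid of this triangle is $w/3$, so $\av g=1/6$. The ratio is $12/5$. \qed
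\end{pf}

Call a stimulus \emph{matched} if its winner lies within the cutoff $R$. Let $H$ be the entropy of the winner, given that the stimulus is matched.

\begin{thm}\label{thm:plane}
Let $d=2$, $h_k=e^{-k/\lambda}$, $\kappa=Ke^{1/\lambda}$ and $1+\xi-K>0$. Under the remaining assumptions of Theorem~\ref{thm:main}, with $q=0$, the magnification is
\begin{equation}\label{eq:plane}
\alpha=\frac12+\frac{6K}{5(1+\xi-K)} .
\end{equation}
Moreover, the following hold in probability. All but $o(N)$ receptive fields are asymptotically regular hexagons of area $1/\rho_\alpha(w_i/L)$. The probability that a stimulus is unmatched tends to zero. Finally,
\begin{equation}\label{eq:ent}
\sum_i\Big|p_i-\frac1N\,\frac P{\rho_\alpha}\Big(\frac{w_i}L\Big)\Big|\to0,\qquad
\ln N-H\to\int_\TT P\ln\frac P{\rho_\alpha}.
\end{equation}
In particular, for $\xi=0$ and $K=5/17$, and for every positive $C^1$ density $P$,
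\[
\sum_i|p_i-1/N|\to0,\qquad \ln N-H\to0 .
\]
\end{thm}

\begin{pf}
Equation \eqref{eq:plane} follows from \eqref{eq:alpha} and Lemma~\ref{lem:hex}.

By Lemma~\ref{lem:loc} and \eqref{eq:strong}, all but a vanishing fraction of the cubes are good and satisfy $\rho_\ell=\rho_\alpha+o(1)$. Repeat such a cube periodically and complete the pattern as in Lemma~\ref{lem:pat}(d). By Lemma~\ref{lem:hex}, all but $o(\ell^2)$ cells per period are nearly regular hexagons of area $1/\rho_\alpha+o(1)$.

The locations within distance $2R$ of an added point or of the boundary of the cube have area $o(\ell^2)$. So only $o(\ell^2)$ of these hexagons have their centers within distance $R$ of such a point or of the boundary. The covering radius is at most $R/3$, so a cell is determined by the points within distance $2R/3$ of its center. Each remaining hexagon is therefore a true receptive field of $W$.

Averaging over the cubes gives $N-o(N)$ such fields. They contain only matched stimuli and satisfy $Np_i=(P/\rho_\alpha)(w_i/L)+o(1)$. By Theorem~\ref{thm:main}, their total probability tends to $\int(P/\rho_\alpha)\rho_\alpha=1$. This proves all claims except the one about $H$.

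Let $\tilde p_i$ be the probability that $i$ wins a matched stimulus, and let $\tilde p=\sum_i\tilde p_i$. Then $\tilde p\to1$, $N\tilde p_i\le C$, and
\[
\ln N-H=\frac1{\tilde pN}\sum_iN\tilde p_i\ln(N\tilde p_i)-\ln\tilde p .
\]
The function $r\ln r$ is bounded and uniformly continuous on $[0,C]$. So the $o(N)$ exceptional neurons do not contribute, and the right side tends to $\int P\ln(P/\rho_\alpha)$. \qed
\end{pf}

The second limit in \eqref{eq:ent} gives the whole entropy curve as a function of $K$, the quantity that was measured in \cite{CV}. For nonconstant $P$ its only maximum is at $\alpha=1$. There are two differences from the continuum prediction. For $\xi=0$ the optimum lies at $K=5/17$, whereas \eqref{eq:old} puts it at $1/2$. Also, the diagonal term does affect the exponent whenever $K\ne0$. The simulations in \cite{CV} use $\lambda=1.5$ and no added noise, so they lie outside the present regime.

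\section{Conclusions}

At short range, winner relaxing acts through Sibson's identity. It leaves the local competition between neurons a gradient flow and adds a slow drift along the gradient of the data density. With weak noise and a distance cutoff, on a periodic domain, this produces a power law for regular parameters, from any initial codebook. Its exponent can be set freely in every dimension $d\ge2$. In the plane the exponent is explicit, and $\xi=0$, $\kappa=\frac5{17}e^{1/\lambda}$ gives an asymptotically equiprobable code without any estimate of the density.

The proof gives no practical values for the thresholds on $T$, $\epsilon$, $\lambda$ and $N$. It does not cover an exponential neighborhood of range of order one, or learning without the added noise or the cutoff. For $d\ge3$, the value of $G/c$ and the equality of neighboring cell volumes depend on the structure of optimal patterns. This structure is unknown even for $q=0$, where it is the subject of Gersho's conjecture \cite{AI}.

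\end{document}
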